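\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\st}{\ \ \text{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the criterion for forall-exists robust optimality
in interval linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point is robust optimal for an interval linear program if, whatever the
objective and the constraint matrix turn out to be, some admissible
right-hand side makes it optimal. Hlad\'{\i}k characterized such points by
infeasibility of finitely many linear systems. We prove his criterion, in its
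general form, by one substitution and the formula for the range of a linear
function on a box. We also correct his bound on the number of convex pieces of
the robust solution set, and show that the corrected bound is attained by a
set of isolated points.
\end{abstract}

\section{Introduction}

Interval linear programming treats programs whose coefficients vary
independently in given intervals \cite{Fie,HlaSurvey}. Each way of quantifying
the coefficients leads to a different notion of solution. Forall-exists
quantifiers have a long history for interval equations \cite{Shary}, and were
applied to optimality in \cite{LiLuoDeng,LuoLi,LuoLiWang}. Further quantified
notions appear in \cite{HlaStrong,Li,LiLiuLi}, and the purely existential one
is analysed in \cite{Rada}.

Hlad\'{\i}k \cite{Hla} studied the case in which only the right-hand side is
existential. His main result is a necessary and sufficient condition for a
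given point to be robust optimal \cite[Sections 2, 4.1 and 4.2]{Hla}. Its
derivation, the simplest known to us,\footnote{Statements and numbers from
\cite{Hla} refer to the arXiv version. The full texts of its journal version
and of \cite{HlaStrong,Li,LiLiuLi} were not available for comparison.} combines
five results: the tangent cone criterion of optimality, the description of
tolerance solutions \cite[Thm.~2.28]{Fie}, its analogue for inequalities
\cite[Prop.~2]{Hla}, a determination of the worst-case active set
\cite[Prop.~3]{Hla}, and the weak solvability theorem for mixed interval systems
\cite{HlaWeak}.

The proof in Section~\ref{sCheck} invokes none of them. For every realization
at once, we substitute the least right-hand side that keeps the point feasible.
Failure of robustness then becomes a purely existential statement, which can be
decided one row at a time. Active sets of different realizations are never
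compared, and nonnegative variables need no separate argument.
Section~\ref{sGen} only rewrites the outcome in the notation of \cite{Hla}.

The least right-hand side is Hlad\'{\i}k's idea; he uses it at one extreme
realization to describe the active set. Eliminating quantifiers through ranges
of rows is standard for interval systems; see \cite{OetPra,Ger} and, for mixed
quantifiers, \cite{HlaAE,Sharaya,Shary}. What we add is the shorter route from
these ideas to the criterion, together with Example~\ref{exTight}, which answers
the two questions that close \cite{Hla}.

\paragraph*{Notation.}
Inequalities, maxima, absolute values and signs act entrywise, and $\sgn(0)=1$.
The restriction of a vector $v$ to an index set $K$ is $v_K$. An interval matrix
$\iv{M}=\{M;\ \lo{M}\le M\le\up{M}\}$ has midpoint
$M^c=\frac12(\up{M}+\lo{M})$ and radius $M^\Delta=\frac12(\up{M}-\lo{M})\ge0$.
For a sign vector $s$, put $M_s:=M^c-M^\Delta\diag(s)\in\iv{M}$.

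Given a real vector $z$, write $\iv{M}z:=\{Mz;\ M\in\iv{M}\}$. The products
$M_{ij}z_j$ run independently over intervals with midpoints $M^c_{ij}z_j$ and
radii $M^\Delta_{ij}|z_j|$. Summing over $j$, we see that $\iv{M}z$ is the
interval vector with bounds
\begin{equation}\label{range}
\lo{\iv{M}z}=M^cz-M^\Delta|z|=M_{\sgn(z)}z,\qquad
\up{\iv{M}z}=M^cz+M^\Delta|z|=M_{-\sgn(z)}z.
\end{equation}

\paragraph*{Problem formulation.}
We work with the program
\begin{equation}\label{lp}
\min fz\st Pz=b,\ \ Qz\le q,
\end{equation}
where $z\in\R^N$ and $f$ is a row vector. There are $p$ inequalities, and any
sign restrictions are listed among them. A \emph{realization} is a choice of
$f\in\iv{f}$, $P\in\iv{P}$ and $Q\in\iv{Q}$. A point $z^*$ is \emph{robust
optimal} if each realization admits $b\in\iv{b}$ and $q\in\iv{q}$ for which
$z^*$ is an optimal solution of \eqref{lp}.

\section{Checking robust optimality}\label{sCheck}

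\begin{proposition}[Hlad\'{\i}k's criterion]\label{propMain}
Let $K:=\{k;\ (\lo{\iv{Q}z^*})_k\ge\lo{q}_k\}$. The point $z^*$ is robust
optimal if and only if
\begin{equation}\label{feas}
\iv{P}z^*\subseteq\iv{b},\qquad \up{\iv{Q}z^*}\le\up{q},
\end{equation}
and no $h\in\R^N$ satisfies
\begin{equation}\label{opt}
\lo{\iv{f}h}\le-1,\qquad 0\in\iv{P}h,\qquad (\lo{\iv{Q}h})_K\le0.
\end{equation}
Moreover, $h$ satisfies \eqref{opt} if and only if, for some
$s\in\{\pm1\}^N$, it satisfies the linear system
\begin{equation}\label{lin}
f_sh\le-1,\qquad P_sh\le0\le P_{-s}h,\qquad (Q_sh)_K\le0.
\end{equation}
\end{proposition}

\begin{proof}
Condition \eqref{feas} says that $z^*$ can be made feasible in each
realization. It is therefore necessary, and we assume it.

In a given realization, feasibility of $z^*$ forces $b=Pz^*$, and the least
$q\in\iv{q}$ that it allows is $\max\{\lo{q},Qz^*\}$. A larger $q$ only adds
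competing points. Hence $z^*$ fails to be robust optimal exactly when some
realization, with this $b$ and $q$, has a better feasible point $z^*+h$, that is,
\begin{equation}\label{key}
fh<0,\qquad Ph=0,\qquad Qh\le\max\{\lo{q}-Qz^*,\,0\}.
\end{equation}

In the rows $k\in K$ the maximum is zero for every $Q$. So if \eqref{key}
holds, then a positive multiple of $h$ satisfies \eqref{opt}. Conversely, let
$h$ satisfy \eqref{opt}. Choose $f$, $P$ and the rows $k\in K$ of $Q$ so that
$fh<0$, $Ph=0$ and $(Qh)_K\le0$. By the definition of $K$, each remaining row of
$Q$ can be chosen so that its maximum in \eqref{key} is positive. Then
$\varepsilon h$ satisfies \eqref{key} for small $\varepsilon>0$.

Finally, by \eqref{range}, system \eqref{opt} is \eqref{lin} with $s=\sgn(h)$.
For any $s$, \eqref{lin} implies \eqref{opt}, because $M_{\pm s}h$ lie in the
interval vector $\iv{M}h$ for $\iv{M}=\iv{f},\iv{P},\iv{Q}$.
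\end{proof}

\subsection{The set of robust solutions}

Let $\Sigma$ be the set of robust optimal points of \eqref{lp}. The next
proof follows the antichain argument of \cite[Prop.~1]{Hla}. Its last paragraph
is Lubell's proof \cite{Lub} of Sperner's theorem \cite{Spe}.

\begin{proposition}\label{propUnion}
One can write $\Sigma$ as a union of no more than
$\binom{p}{\lfloor p/2\rfloor}$ convex polyhedra.
\end{proposition}

\begin{proof}
Call $L\subseteq\{1,\dots,p\}$ \emph{good} if \eqref{opt}, with $L$ in place of
$K$, has no solution. This property does not involve $z^*$, and it passes to
supersets. By Proposition~\ref{propMain}, $\Sigma$ is the union, over the minimal
good sets $L$, of the sets
\[
\{z;\ \iv{P}z\subseteq\iv{b},\ \ \up{\iv{Q}z}\le\up{q},\ \
(\lo{\iv{Q}z})_L\ge\lo{q}_L\}.
\]
By \eqref{range}, such a set is described by the finitely many linear
inequalities $\lo{b}\le P_sz\le\up{b}$, $Q_sz\le\up{q}$ and
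$(Q_sz)_L\ge\lo{q}_L$, where $s\in\{\pm1\}^N$.

Each of the $p!$ orderings of $\{1,\dots,p\}$ has at most one minimal good set
as an initial segment. Each set $L$ is an initial segment of
$|L|!\,(p-|L|)!\ge p!\big/\binom{p}{\lfloor p/2\rfloor}$ orderings. The bound
follows.
\end{proof}

The same number bounds the connected components of $\Sigma$. For every $p\ge3$,
both bounds are attained.

\begin{example}\label{exTight}
Let $p\ge3$ and $r:=\lfloor p/2\rfloor$. Minimize $z_1+\dots+z_p$ subject to
$z\ge0$ and the interval equations
\begin{align*}
z_i+[-1,1]\,z_{i+1}&=[-1,2],\quad i=1,\dots,p,\\
[-1,1]\,z_i&=[-1,1],\quad i=1,\dots,p,\\
[1,p]\,z_1+\dots+[1,p]\,z_p&=[r,p^2],
\end{align*}
where $z_{p+1}:=z_1$. Condition \eqref{feas} amounts to $z^*\in[0,1]^p$ and
$\sum_iz^*_i\ge r$, and then $K=\{i;\ z^*_i=0\}$.

In \eqref{opt}, the first group of equations requires $|h_i|\le|h_{i+1}|$
cyclically, so all $|h_i|$ have a common value $t$. The second group requires
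nothing. If $h$ has $\nu$ positive entries, the objective requires
$t(2\nu-p)\le-1$, that is, $\nu<p/2$ and $t$ large enough. The range of the last
row is then
\[
t\,[\,\nu-p(p-\nu),\ p\nu-(p-\nu)\,],
\]
which contains zero exactly when $\nu\ge1$. Finally, $h_K\ge0$ is required. Thus
\eqref{opt} is solvable if and only if $\max\{1,|K|\}<p/2$, which for $p\ge3$
means $|K|<p/2$.

So $\Sigma$ consists of the points of $[0,1]^p$ that have sum at least $r$ and
at most $r$ nonzero entries. These are the $\binom{p}{r}$ zero-one vectors with
exactly $r$ ones.
\end{example}

\section{General form with nonnegative and free variables}\label{sGen}

The most general program in \cite{Hla} has variables $x\in\R^n$, $y\in\R^{n'}$,
and $m'$ inequalities besides $x\ge0$:
\begin{equation}\label{lpGen}
\min c^Tx+d^Ty\st Ax+By=b,\ \ Cx+Dy\le a,\ \ x\ge0.
\end{equation}
With $E$ the identity matrix, this is \eqref{lp} for $p=m'+n$ and
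\[
z=\begin{pmatrix}x\\y\end{pmatrix},\quad f=(c^T\mid d^T),\quad P=(A\mid B),\quad
Q=\begin{pmatrix}C&D\\-E&0\end{pmatrix},\quad q=\begin{pmatrix}a\\0\end{pmatrix}.
\]
The appended rows have radius zero and no uncertain coefficient is repeated, so
the two families of programs coincide. It remains to expand
Proposition~\ref{propMain} by \eqref{range}.

\subsection{Feasibility}

Condition \eqref{feas} becomes $x^*\ge0$ together with
\begin{align*}
|A^cx^*+B^cy^*-b^c|+A^\Delta x^*+B^\Delta|y^*|&\le b^\Delta,\\
\up{C}x^*+D^cy^*+D^\Delta|y^*|&\le\up{a}.
\end{align*}
These are conditions (10) and (11) of \cite{Hla}.

\subsection{Optimality}

The set $K$ consists of the appended rows indexed by $I:=\{i;\ x^*_i=0\}$ and
the original rows indexed by
\[
K':=\{k;\ (\lo{C}x^*+D^cy^*-D^\Delta|y^*|)_k\ge\lo{a}_k\}.
\]
Split $h$ into $\tilde x:=h_I$ and the rest $\tilde y$. Split the columns of
$f$, of $P$, and of the rows $K'$ of $(C\mid D)$ accordingly, as
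$(\tilde c^T\mid\tilde d^T)$, $(\tilde A\mid\tilde B)$ and
$(\tilde C\mid\tilde D)$. Then \eqref{opt} reads
\begin{align*}
\lo{\tilde c}^T\tilde x+(\tilde d^c)^T\tilde y-(\tilde d^\Delta)^T|\tilde y|&\le-1,\\
\lo{\tilde A}\tilde x+\tilde B^c\tilde y-\tilde B^\Delta|\tilde y|&\le0
 \le\up{\tilde A}\tilde x+\tilde B^c\tilde y+\tilde B^\Delta|\tilde y|,\\
\lo{\tilde C}\tilde x+\tilde D^c\tilde y-\tilde D^\Delta|\tilde y|&\le0,
\qquad \tilde x\ge0.
\end{align*}
In \eqref{lin} we may take $s=\sgn(h)$, so only sign vectors equal to $1$ on $I$
are needed. This leaves $2^{n'+n-|I|}$ linear systems, obtained by replacing
$|\tilde y|$ with $\diag(\tilde s)\tilde y$ for a sign vector $\tilde s$. We have
recovered both tests of \cite[Section~4.2]{Hla}.

The equality form of \cite[Section~2]{Hla} is the case $n'=m'=0$. The tests there
carry the extra inequality $\up{\iv{f}h}\ge-1$, respectively $f_{-s}h\ge-1$. It
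does not change their outcome: scale a solution of \eqref{opt} so that
$\lo{\iv{f}h}=-1$, and take $s=\sgn(h)$. (In inequality (4d) of \cite{Hla}, the
sign before the parenthesis should be a minus, as it is in the general form
there.)

\subsection{The set of robust solutions}

For \eqref{lpGen}, Proposition~\ref{propUnion} gives at most
\[
\binom{m'+n}{\lfloor(m'+n)/2\rfloor}
\]
convex polyhedra. The case $n'=m'=0$ is \cite[Prop.~1]{Hla}. The bound is
attained whenever $m'+n\ge3$: in Example~\ref{exTight} with $p=m'+n$, declare
$m'$ of the variables free and write their sign restrictions as $-y\le0$.

It follows that the smaller bound
$\binom{m'}{\lfloor m'/2\rfloor}\binom{n}{\lfloor n/2\rfloor}$ stated in
\cite[Prop.~5]{Hla} is false. For $n=2$ and $m'=1$ it allows two convex sets,
while the example has three isolated points. The reason is that the minimal good
pairs $(I,K')$ form an antichain jointly, but need not do so in each coordinate.

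\section{Conclusion}

Substituting the least feasible right-hand side reduces robust optimality to the
single system \eqref{key}, from which Hlad\'{\i}k's criterion is read off row by
row. With $p\ge3$ inequalities, sign restrictions included, the largest possible
number of components of $\Sigma$ is $\binom{p}{\lfloor p/2\rfloor}$, and so is the
largest number of convex pieces needed. Example~\ref{exTight} uses uncertain
matrix entries; we have not determined these numbers for an exactly known
constraint matrix.

\end{document}
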